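# Guiding Learners by Reading Their Feedback: The Optimal Regret Exponent Is 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a forecaster that consults one expert per round, where the experts are learning algorithms that improve only when consulted. Singla, Hassani and Krause (2017) showed that a forecaster able to block feedback achieves regret $O(T^{1/(2-\beta)})$ when the experts have regret $O(n^\beta)$ after $n$ learning steps. They asked whether, for $\beta=1/2$, the resulting $T^{2/3}$ can be lowered to $\sqrt T$.

We show that it cannot, even if the forecaster reads the feedback before deciding whether to block it. For such a forecaster and full-information experts with $\beta\in[1/2,1)$, we prove that the minimax expected regret is $\tilde\Theta(T^{\max\{2/(5-3\beta),\,\beta\}})$. This is $T^{4/7}$ for Hedge experts, and it equals the experts' own rate exactly when $\beta\ge 2/3$. The lower bound uses one Hedge learner with three actions. The upper bound treats the experts as black boxes and never restarts them or alters their losses. If the forecaster sees all losses, the minimax regret falls to $\tilde\Theta(T^\beta)$. These improvements necessarily carry risk: on one fixed loss sequence, every execution of every forecaster has regret $\Omega(T^{1/(2-\beta)})$ at some time.

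## 1. Introduction

Many decision systems delegate each decision to one of several components that are themselves learning. Choosing a component then determines both the present loss and the data from which that component learns. Singla, Hassani and Krause (2017), henceforth SHK, proved that this can force linear regret, even with Hedge experts. They also showed that blocking feedback restores sublinear regret. Their algorithm LearnExp trains every expert at one constant rate, however poorly that expert performs. We investigate how much of its regret is unavoidable:

> *How well can a forecaster do when its only control over the experts is to withhold their feedback?*

### 1.1 Motivating Applications

The running example of SHK is a deal aggregator that serves users on behalf of several marketplaces. The aggregator can block feedback because user responses pass through it. For the same reason, it can read those responses. A platform that forwards labeled examples to third-party predictors is in a similar position. Such an intermediary typically cannot reset the predictors or ask them to accept importance weights.

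### 1.2 Reading the Feedback: Challenges and Our Results

**The interaction model.** We use the guided-feedback protocol of SHK with full-information experts such as Hedge. A *reading* forecaster sees the feedback addressed to the selected expert. An *omniscient* forecaster sees all losses after each round. SHK note that their linear lower bound without blocking holds even for the latter.

**Hardness results.** Let
$$r=r(\beta)=\max\Big\{\frac{2}{5-3\beta},\ \beta\Big\}.$$
Every reading forecaster has worst-case regret $\Omega(T^r)$ (Theorem 1). This includes forecasters that see only their own loss, so the answer to the $\sqrt T$ question of SHK is negative. Moreover, the exponent of LearnExp cannot be improved with probability $1-1/T$, or against an adaptive adversary, even by an omniscient forecaster (Theorem 2).

**Matching guarantees.** Our reading forecaster PauseExp has expected regret $\tilde O(N^{1-r}T^r)$ with $N$ experts. Its omniscient version has expected regret $\tilde O(N^{1-\beta}T^\beta)$ (Theorem 3). The exponents of $T$ compare as follows.

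| $\beta$ | 1/2 | 3/5 | 2/3 | 3/4 |
|---|---|---|---|---|
| LearnExp | 2/3 | 5/7 | 3/4 | 4/5 |
| Optimal, reading | **4/7** | **5/8** | **2/3** | **3/4** |
| Optimal, omniscient | **1/2** | **3/5** | **2/3** | **3/4** |

For bandit experts with known exploration probabilities, such as EXP3.P, the same method gives $\tilde O(T^{5/8})$ using only the observations in the original protocol (Corollary 4).

**Challenges.** To improve on LearnExp, the forecaster must stop training experts that fall behind. A paused expert keeps its old beliefs. If one of its neglected actions starts doing well, correcting those beliefs can cost more than the entire regret budget, and the game may end before the correction pays off. We randomize the point of resumption so that executions that resume early earn enough to pay for those that resume just before the end.

**Connections to the existing results.** To our knowledge, $T^{1/(2-\beta)}$ is the best published bound under blocking alone, even for omniscient forecasters. Corral (Agarwal et al., 2017) can attain $\tilde O(\sqrt T)$, but it sends importance-weighted losses to base algorithms that are stable under such weighting. Theorem 1 shows that filtering, even based on content, cannot replace this ability.

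## 2. The Model

There are a forecaster, an adversary, and $N\ge2$ experts. Expert $\mathrm{Exp}_j$ has a finite action set $\mathcal A_j$. These sets are disjoint, and their union $\mathcal A$ has $K$ elements.

### 2.1 Specification of the Interaction

The horizon $T$ is known. The adversary fixes $\ell^1,\dots,\ell^T\in[0,1]^{\mathcal A}$ in advance, and we write $L_t(a)=\sum_{s\le t}\ell^s(a)$. There are no contexts. At time $t$, expert $j$ holds a distribution $x_j^t$ on $\mathcal A_j$, determined by the sequence of feedbacks delivered to it so far.

**Protocol 1.** In each round $t$:

1. The forecaster selects an expert $i^t$.
2. An action $a^t\sim x^t_{i^t}$ is performed. The forecaster observes it and incurs $\ell^t(a^t)$.
3. A reading forecaster sees the feedback $(\ell^t(a))_{a\in\mathcal A_{i^t}}$. An omniscient forecaster sees all of $\ell^t$.
4. The forecaster either delivers the feedback unchanged to expert $i^t$ or blocks it. No other expert learns.

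### 2.2 Specification of the Experts

**No-regret learning dynamics.** The forecaster knows $\beta\in[1/2,1)$ and $C\ge1$ with the following property. If expert $j$ is delivered any $n$ vectors $g^1,\dots,g^n\in[0,1]^{\mathcal A_j}$, holding $x^\tau$ just before the $\tau$-th, then
$$\sum_{\tau\le n}\langle x^\tau,g^\tau\rangle-\min_{a\in\mathcal A_j}\sum_{\tau\le n}g^\tau(a)\le Cn^\beta. \tag{1}$$

This implies both the no-regret and the smoothness conditions of SHK. Indeed, if each of $T$ vectors is delivered independently with probability $\alpha$, taking expectations in (1) bounds the regret over all $T$ rounds by $C(\alpha T)^\beta/\alpha$.

Our basic example is $\mathrm{Hedge}_\beta$. After $n$ deliveries with cumulative losses $S(a)$, it plays
$$x(a)\propto\exp\big(-(n+1)^{-\beta}S(a)\big).$$
With three actions, its regret is at most $2(n+1)^\beta\ln3+\frac18\sum_{\tau\le n}\tau^{-\beta}\le5n^\beta$ (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.3).

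### 2.3 Our Objective: Minimax Regret

We define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\ell^t(a^t)-\min_{a\in\mathcal A}L_T(a).$$
SHK use the benchmark $\min_j\langle x_j^\circ,L_T\rangle$, where $x_j^\circ$ is the distribution that expert $j$ would hold after receiving all $T$ feedbacks. Call the resulting regret $\mathrm{Reg}^\circ(T)$. It is at most $\mathrm{Reg}(T)$. We bound $\mathrm{Reg}^\circ$ from below and $\mathrm{Reg}$ from above, so our minimax rates hold for both notions.

The notation $\tilde O$ hides a fixed power of $\log(KT)$, which we have not optimized.

## 3. Hardness Results

Both results use the same two experts, whose algorithms the forecaster may know. $\mathrm{Exp}_1$ runs $\mathrm{Hedge}_\beta$ on $\{a_1,a_2,a_3\}$, and $\mathrm{Exp}_2$ has a single action $b$. Adding copies of $\mathrm{Exp}_2$ covers larger $N$. Below, $c>0$ depends only on $\beta$, and $T$ is sufficiently large.

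**Theorem 1.** *For every reading forecaster there is a loss sequence with $\mathrm{Reg}^\circ(T)\ge cT^{r(\beta)}$. For every omniscient forecaster there is one with $\mathrm{Reg}^\circ(T)\ge cT^\beta$.*

Appendix A contains the proof. Its main part uses three scenarios with a common first half and independent Bernoulli losses where indicated.

| Losses | $a_1$ | $a_2$ | $a_3$ | $b$ |
|---|---|---|---|---|
| First half | 0 | $\varepsilon$ | $\delta$ | $\varepsilon$ |
| Second half, scenario 1 | 0 | 0 | 0 | 0 |
| Second half, scenario 2 | 1 | 1 | $\mathrm{Ber}(1/2)$ | 1/2 |
| Second half, scenario 3 | 1 | 1 | $\mathrm{Ber}(1/2-8\delta)$ | 1/2 |

To avoid regret $\varepsilon T$ in scenario 1, the forecaster must deliver about $n=\varepsilon^{-1/(1-\beta)}$ feedbacks to $\mathrm{Exp}_1$. These also turn the expert against $a_3$, and undoing this takes $\delta n$ further deliveries. Distinguishing scenarios 2 and 3 requires about $\delta^{-2}$ selections of $\mathrm{Exp}_1$, of which the first $\delta n$ have constant cost. Balancing $\varepsilon T\approx\delta n\approx\delta^{-2}$ gives $T^{2/(5-3\beta)}$.

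The second result concerns the running regret, with the experts' action draws averaged out:
$$X_s=\sum_{t\le s}\langle x^t_{i^t},\ell^t\rangle-\min_aL_s(a).$$

**Theorem 2.** *There is one loss sequence on which every sequence of selections and blocking decisions satisfies $\max_{s\le T}X_s\ge2cT^{1/(2-\beta)}$. Consequently, for every omniscient forecaster:*

1. *on some fixed loss sequence, $X_T\ge cT^{1/(2-\beta)}$ with probability at least $cT^{-(1-\beta)/(2-\beta)}$;*
2. *an adversary that observes past selections and deliveries forces $X_T\ge cT^{1/(2-\beta)}$ with probability one.*

The proof is in Appendix B. By Azuma's inequality, the realized regret is within $O(\sqrt{T\log T})$ of $X_T$ with probability $1-1/T$. Thus $T^{1/(2-\beta)}$ is also a barrier for the realized regret.

## 4. Our Algorithm PauseExp

### 4.1 Pausing and Resuming

Most rounds are given to a bandit algorithm over the $N$ experts, called the *master*. We use EXP3-IX (Neu, 2015), tuned for horizon $T$. Experts are trained at a small rate, initially $\alpha$. A fraction $\gamma$ of the rounds is spent *inspecting* experts, which means reading their feedback and blocking it.

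**Estimates.** For $a\in\mathcal A_j$, let $\hat L_t(a)$ be $N/\gamma$ times the total loss of $a$ in the inspections of $j$ up to time $t$, capped at $T$. An omniscient forecaster instead takes $\gamma=0$ and $\hat L_t=L_t$. The estimated *lag* of $a$ and its *peak* are
$$\hat\lambda_t(a)=\hat L_t(a)-\min_{a'\in\mathcal A}\hat L_t(a'),\qquad \mu_t(a)=\max_{0\le s\le t}\hat\lambda_s(a).$$
Let $\hat F_t$ be twice the total loss reported to the master up to time $t$. The master's estimated *lead* is $\hat G_t=\min_a\hat L_t(a)-\hat F_t$.

**Constants.** For a sufficiently large absolute constant $c_0$, put
$$m=\lceil\log_2(KT)\rceil+3,\qquad \theta=\frac1{8m},\qquad \sigma=\frac1{16m^3},\qquad \bar q=\frac{96\alpha}{\sigma},$$
$$R=\frac{c_0Cm^2(\bar qT)^\beta}{\alpha},\qquad \Delta=c_0m\sqrt{\frac{NT}{\gamma}},\qquad \Lambda_0=\frac{40(\Delta+R)}{\sigma}.$$
In the omniscient case, $\Delta=c_0m\sqrt T$. Here $\Delta$ bounds the estimation error and $R$ bounds the regret due to sparse training.

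**Comebacks.** Let $y_k=\Lambda_0e^{k\sigma}$ for $k\in\mathbb Z$. For a *height* $k\ge0$ and a *depth* $d\ge1$, action $a$ *completes a $(k,d)$-comeback* at the first time $t$ with
$$y_k\le\mu_t(a)<y_{k+1}\quad\text{and}\quad\hat\lambda_t(a)\le y_{k-d}.$$
Let $W_t(d)$ be the largest $y_{k+1}$ such that some action has completed a $(k,d)$-comeback by time $t$, or $0$ if there is none.

An expert is paused when the peaks of all its actions exceed a tolerance $\Lambda_t$. A comeback of a random depth $D$ raises the tolerance, and training resumes at a slightly higher rate to make up for the missed feedback. The algorithm also places at most one *bet*: it sharply raises the rate during a randomly chosen comeback. If that comeback continues for one more grid step, the bet earns negative regret.

### 4.2 Algorithm PauseExp

**Initialize.** Set $q=\alpha$ and start the master. Draw $J\in[m]$ with $\Pr(J=i)\propto2^i$, and set $D=Jm$. Then independently draw:

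- a height $k^*$, uniform on $\{0,\dots,m/\sigma-1\}$;
- a depth $d^*$, uniform on $\{D,\dots,D+m-1\}$;
- a rank $\iota\in[K]$ with $\Pr(\iota=i)\propto1/i$.

**For $t=1,\dots,T$:**

1. Call expert $j$ *active* if $\mu_{t-1}(a)\le\Lambda_{t-1}$ for some $a\in\mathcal A_j$. The master draws $I^t$ from its distribution $p^t$.
2. Independently choose exactly one of the following.
   - *Update*, with probability $1/2$: select $I^t$ and report the loss to the master.
   - *Inspect $j$*, with probability $\gamma/N$ for each $j$: select $j$.
   - *Train $j$*, with probability $q$ for each active $j$: select $j$ and deliver the feedback.
   - With the remaining probability, select $I^t$.

   Outside training rounds, block the feedback. Outside update rounds, report loss $0$ to the master.
3. Let $\Lambda_t$ be the smallest of $\Lambda_{t-1},2\Lambda_{t-1},4\Lambda_{t-1},\dots$ that is at least $\max\{W_t(D),\hat G_t/\theta\}$.
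4. The bet *opens* when the $\iota$-th action completes a $(k^*,d^*)$-comeback, with ties broken in a fixed order. It *closes* when that same action completes a $(k^*,d^*+1)$-comeback.
5. If $\Lambda_t>\Lambda_{t-1}$, or the bet has just opened or closed, end the current *phase* and restart the master. Multiply $q$ by $32/\sigma$ if the bet has just opened, and by $1+1/m$ at any other phase end.

Only the master is restarted. The experts keep their full histories.

### 4.3 Theoretical Guarantees

**Theorem 3.** *Suppose the experts satisfy (1). With suitable $\alpha$ and $\gamma$, the reading version of PauseExp has*
$$\mathrm{Reg}(T)=\tilde O\big(CN^{1-r}T^{r}\big),\qquad r=r(\beta),$$
*and the omniscient version has $\mathrm{Reg}(T)=\tilde O(CN^{1-\beta}T^\beta)$.*

Both bounds match Theorem 1 in $T$ up to logarithmic factors. The proof is in Appendix C.

The method also applies when the feedback is just the performed action and its loss, so that reading gives the forecaster no extra information.

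**Corollary 4.** *Fix $N$ and $K$. Suppose each expert receives bandit feedback and has these two properties.*

1. *After $n$ learning steps it gives each of its actions probability $\Omega((n+1)^{-1/2})$, and the forecaster can compute these probabilities.*
2. *Against any adaptive adversary, with probability $1-T^{-2}$, its realized regret after $n$ steps is $\tilde O(\sqrt n)$ for all $n\le T$.*

*Then blocking suffices to achieve $\mathrm{Reg}(T)=\tilde O(T^{5/8})$.*

EXP3.P (Auer et al., 2002) with the doubling trick and known parameters is such an expert. The proof is in Appendix D. We do not claim that $5/8$ is optimal.

## 5. Background and Related Work

### 5.1 Background

**Expert advice and limited feedback.** Hedge is due to Freund and Schapire (1997), and its bandit counterparts to Auer et al. (2002). Our inspection estimates and the testing step of Theorem 1 are standard tools from label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005).

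**Guided feedback.** We take the model and constant-rate training from SHK. Their hardness proof is also the source of our template of a Hedge expert, a constant expert and three scenarios.

### 5.2 Related Work

**Combining learners.** Maillard and Munos (2011) and Agarwal et al. (2017) send importance-weighted feedback to the base learners. Hou (2024) studies trees of learners that communicate selection probabilities. For two stages, that work obtains $O(T^{2/3})$ regret and an $\Omega(\sqrt T)$ bound for a restricted class of policies. The lower bounds of Pacchiano et al. (2020) and Marinov and Zimmert (2021) concern adaptation to different or unknown guarantees. Ours hold with one known guarantee.

**Using negative regret.** Paying for a starved learner with negative regret is the central idea of Corral, which builds on the increasing learning rates of Bubeck, Lee and Eldan (2017). Our geometric distribution on $J$ is in the spirit of Even-Dar et al. (2008) and Kapralov and Panigrahy (2011), who keep the regret to a baseline negligible by staking little on alternatives at first. Occasionally rechecking discarded arms is familiar from non-stationary bandits (Auer, Gajane and Ortner, 2019). Here a discarded expert must also be retrained before it is useful.

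## 6. Conclusions

Blocking feedback cannot give $\sqrt T$ regret with Hedge experts when the forecaster sees only the selected expert's feedback. For a forecaster that reads this feedback, the optimal exponent is $4/7$, and in general $\max\{2/(5-3\beta),\beta\}$. Seeing all losses lowers it to $\beta$. The exponent $1/(2-\beta)$ remains a barrier at high confidence.

Theorem 3 uses reading and the standard guarantee (1), both of which go beyond what LearnExp requires. We have not determined the optimal dependence on $N$, the logarithmic factors, or the full trade-off between expected regret and its upper tail.

## Appendix A. Proof of Theorem 1

**The bound $T^\beta$.** In every round, give $a_1$ loss $0$ and all other actions loss $\varepsilon=T^{\beta-1}$. After $n$ deliveries, $\mathrm{Exp}_1$ puts mass $\phi(z_n)$ outside $a_1$, where
$$\phi(z)=\frac2{2+e^z},\qquad z_n=\varepsilon n(n+1)^{-\beta}\le(n/T)^{1-\beta}.$$
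Any forecaster therefore has expected loss at least $\varepsilon\phi((t/T)^{1-\beta})$ in round $t$. The benchmark in $\mathrm{Reg}^\circ$ is $\varepsilon T\phi(z_T)$, and $z_T\to1$. Hence
$$\mathrm{Reg}^\circ(T)\ge T^\beta\Big(\int_0^1\phi(u^{1-\beta})\,du-\phi(1)-o(1)\Big)=\Omega(T^\beta),$$
because $\phi$ is strictly decreasing. This proves the second claim, and the first when $\beta\ge2/3$.

**The setting for $\beta<2/3$.** Now $\beta<r<2/3$. The Gibbs variational inequality gives
$$\langle x_1^\circ,L_T\rangle\le\min_{a\in\mathcal A_1}L_T(a)+(T+1)^\beta\ln3.$$
It therefore suffices to show $\mathrm{Reg}(T)=\Omega(T^r)$. By averaging, we may use random losses. Here and in Appendix B we assume $4\mid T$, padding with zero-loss rounds otherwise.

Use the scenarios of Section 3 with
$$k=\lceil T^r\rceil,\qquad\delta=\frac1{50\sqrt k},\qquad n_0=\frac k\delta,\qquad\varepsilon=\frac{n_0^{\beta-1}}{16}.$$
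Since $1-\frac32r(1-\beta)=r$, we have $\varepsilon T=\Theta(T^r)$ and $\varepsilon T\le k/16$. For large $T$, also $\delta\ge\varepsilon$ and $k\le T/8$.

We use the following observation:

(U) Suppose $\mathrm{Exp}_1$ has received $n$ vectors, each with $\ell(a_2)-\ell(a_1)=\varepsilon$, and $\varepsilon n^{1-\beta}\le1$. Then $x(a_2)\ge x(a_1)/e$, so $x(a_1)\le3/4$.

**Execution behavior.** Let $n$ count the deliveries to $\mathrm{Exp}_1$ in the first half. Its law is the same in all scenarios. Let $M$ count the selections of $\mathrm{Exp}_1$ in the second half. Write $\Pr_i$ for probability in scenario $i$.

*Case 1: $\Pr(n<n_0)\ge1/4$.* By (U), a first-half round preceded by fewer than $n_0$ deliveries has conditional expected loss at least $\varepsilon/4$. The regret in scenario 1 is thus at least $\varepsilon T/32$.

*Case 2: $\Pr_2(n\ge n_0,\ M\ge k)\ge1/4$.* If $n\ge n_0$, then $S(a_3)-S(a_1)\ge k$ at half time. Each delivery changes this difference by at most one. So $x(a_3)\le1/2$ at each of the next $k$ selections of $\mathrm{Exp}_1$.

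In scenario 2, each such selection has conditional expected loss at least $3/4$. Every other second-half round has conditional expected loss at least $1/2$. The expected regret to $b$ is therefore at least
$$\frac14\cdot\frac k4-\frac{\varepsilon T}2\ge\frac k{32}.$$

*Case 3: neither holds.* Then $\Pr_2(M<k)\ge1/2$. A Bernoulli loss affects the interaction only when $\mathrm{Exp}_1$ is selected, so these losses can be generated on demand. The event $\{M<k\}$ is then determined by the first $k$ of them and by the randomness of the forecaster and the experts.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12-8\delta)\,\|\,\mathrm{Ber}(\frac12))\le256\delta^2$. Pinsker's inequality gives
$$\Pr\nolimits_3(M<k)\ge\tfrac12-\sqrt{128k\delta^2}\ge\tfrac14.$$
In the second half of scenario 3, $a_3$ has the smallest mean loss, and that of $b$ is larger by $8\delta$. The expected regret to $a_3$ is at least
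$$\frac14\cdot8\delta\Big(\frac T2-k\Big)-\frac{\delta T}2\ge\frac{\delta T}4\ge\frac{\varepsilon T}4.$$

In all three cases the regret is $\Omega(T^r)$. ∎

## Appendix B. Proof of Theorem 2

**Loss sequence.** Put $k=\lceil T^{1/(2-\beta)}\rceil$ and $\varepsilon=(2k)^{\beta-1}/2$. Then $\varepsilon T=\Theta(k)$ and $\varepsilon T\le k/2$. The losses of $(a_1,a_2,a_3,b)$ are $(0,\varepsilon,1,\varepsilon)$ for the first $T/4$ rounds and $(1,1,0,\frac12)$ afterwards.

**Execution behavior.** Fix any execution. Let $n$ count the deliveries to $\mathrm{Exp}_1$ in the first $T/4$ rounds, and let $M$ count its later selections.

- If $n<2k$, then (U) gives $X_{T/4}\ge\varepsilon T/16$.
- If $M<k$, comparison with $a_3$ gives $X_T\ge\frac12(\frac{3T}4-k)-\frac T4\ge k$ for large $T$.
- Otherwise, consider the first $k$ later selections. At each, $S(a_3)-S(a_1)\ge n/2$ and the learning rate is at least $(2n)^{-\beta}$. Thus $x(a_3)\le\exp(-n^{1-\beta}/4)\le1/4$ for large $T$. At the time $s$ of the $k$-th selection, comparison with $b$ gives $X_s\ge k/4-\varepsilon T/4\ge k/8$.

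So $\max_sX_s\ge2cT^{1/(2-\beta)}$ for a suitable $c$.

**Stopping the game.** Setting all losses after round $s$ to zero makes $X_T=X_s$ and does not affect the play up to $s$. An adaptive adversary does this when $X_s$ first reaches the bound, which proves item 2.

For item 1, note that $X_0=0$ and $|X_s-X_{s-1}|\le1$. Every execution therefore has at least $cT^{1/(2-\beta)}$ times $s$ with $X_s\ge cT^{1/(2-\beta)}$. Some fixed $s$ has this property with probability at least $cT^{1/(2-\beta)-1}$. Stop at that $s$. ∎

## Appendix C. Proof of Theorem 3

Until Step 6, assume $1/T\le\alpha\le\sigma^6/N$. In the reading case, also assume $N/T\le\gamma\le1/4$.

Let $q_j^t$ be the rate in round $t$ if expert $j$ is active, and $0$ otherwise. Define
$$h_j^t=\langle x_j^t,\ell^t\rangle,\qquad f^t=\sum_jp_j^th_j^t,\qquad F_t=\sum_{s\le t}f^s.$$
For a fixed loss sequence, $q_j^t$, $h_j^t$ and $f^t$ are determined by the history before round $t$. The true lag, the true lead and the *cushion* are
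$$\lambda_t(a)=L_t(a)-\min_{a'}L_t(a'),\qquad G_t=\min_{a'}L_t(a')-F_t,\qquad c_t(a)=L_t(a)-F_t.$$
Thus $c_t(a)=\lambda_t(a)+G_t$. Both $\lambda_t(a)$ and $c_t(a)$ change by at most $1\le\Delta$ per round. We repeatedly use
$$40(\Delta+R)=\sigma\Lambda_0\le\theta\Lambda_0,\qquad(D+m)\sigma\le2m^2\sigma=\theta.$$

**Step 1. Basic facts and concentration.**

The cap on $\hat L_t$ gives $\mu_t(a)\le T$, $W_t(d)\le2T$ and $\hat G_t\le T$. As $\Lambda_0\ge1/\theta$, the tolerance increases at most $\lceil\log_2T\rceil$ times. Hence there are at most $m$ phases, and always
$$q\le\alpha(32/\sigma)(1+1/m)^m\le\bar q\le\frac1{4N}.$$
In particular, the probabilities in the algorithm are valid. Peaks never decrease, so within a phase each expert is active on an initial segment of rounds.

We also have
$$\mu_t(a)>\Lambda_t\quad\Longrightarrow\quad\hat\lambda_t(a)\ge(1-\theta)\mu_t(a). \tag{2}$$
To see this, take $k\ge0$ with $y_k\le\mu_t(a)<y_{k+1}$. Since $y_{k+1}>\Lambda_t\ge W_t(D)$, action $a$ has not completed a $(k,D)$-comeback. So $\hat\lambda_t(a)>y_{k-D}\ge e^{-(D+1)\sigma}\mu_t(a)$.

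For large enough $c_0$, the following hold simultaneously with probability at least $1-1/T$.

- **(G1)** $|\hat L_t(a)-L_t(a)|\le\Delta$ and $|\hat F_t-F_t|\le\Delta$ for all $t,a$.
- **(G2)** $\sum_{s\le t}q_j^s(h_j^s-\ell^s(a))\le\alpha R/2$ for all $t$, $j$ and $a\in\mathcal A_j$.
- **(G3)** $\sum_{s\in P}(f^s-h_j^s)\le\alpha R/(2m\bar q)$ for every $j$ and every initial segment $P$ of a phase.

Property (G1) follows from Bernstein's inequality for $\hat L$, Azuma's inequality for $\hat F$, and a union bound.

For (G2), let $Z_j^s$ indicate a delivery to $j$. Its conditional mean is $q_j^s\le\bar q$. Since $\bar qT\ge m$, a Chernoff bound shows that each expert receives $O(\bar qT)$ deliveries. Then (1) gives
$$\sum_{s\le t}Z_j^s(h_j^s-\ell^s(a))\le O\big(C(\bar qT)^\beta\big).$$
By Freedman's inequality and a union bound, replacing $Z_j^s$ with $q_j^s$ changes each such sum by $O(\sqrt{m\bar qT})$. This suffices because $\beta\ge1/2$.

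For (G3), we use Theorem 1 of Neu (2015). Against adaptive losses in $[0,1]^N$, with probability $1-\delta$, the realized regret of EXP3-IX is at most
$$2\sqrt{2NT\ln N}+\big(\sqrt{2NT/\ln N}+1\big)\ln(2/\delta).$$
The bound applies to any given prefix, by replacing later losses with zero. Imagine drawing $a_j^s\sim x_j^s$ for every $j$. The master then faces the losses $\mathbf 1\{\text{update}\}\ell^s(a_j^s)$, and its instantaneous regret to $j$ has conditional mean $(f^s-h_j^s)/2$. Apply Neu's bound and Azuma's inequality, with a union bound over $j$ and the endpoints of $P$. The sums in (G3) are then at most $O(m\sqrt{NT})$. This suffices because $\bar q\sqrt{NT}\le\sqrt{\bar qT}\le(\bar qT)^\beta$.

In Steps 2–4 we assume (G1)–(G3). In particular, $|\hat\lambda_t-\lambda_t|\le2\Delta$ and $|\hat G_t-G_t|\le2\Delta$. Since $\hat G_t\le\theta\Lambda_t$,
$$c_t(a)\le\hat\lambda_t(a)+\hat G_t+2\Delta\le\mu_t(a)+\theta\Lambda_t+2\Delta. \tag{3}$$

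**Step 2. Pausing is safe, and part of the lead at each phase end is kept.**

Let phase $e$ consist of rounds $(t_{e-1},t_e]$ and have rate $q_e$. Here $t_0=0$ and the last phase ends at $T$. For every phase but the last, put $\omega_e=q_e/q_{e+1}\le m/(m+1)$.

Fix $a\in\mathcal A_j$, and let $(t_{e-1},u_e]$ be the rounds of phase $e$ in which $j$ is active. If there are none, $u_e=t_{e-1}$. Define *floors* by
$$V_1(a)=-R,\qquad V_{e+1}(a)=c_{t_e}(a)-\omega_e\big(c_{u_e}(a)-V_e(a)\big). \tag{4}$$
Induction on $e$ shows that, for $t_{e-1}\le t\le u_e$,
$$q_e\big(c_t(a)-V_e(a)\big)=\alpha R+\sum_{s\le t}q_j^s\big(\ell^s(a)-f^s\big).$$
The right side is nonnegative by (G2) and by (G3) applied in each phase. Hence
$$c_t(a)\ge V_e(a)\qquad(t_{e-1}\le t\le u_e). \tag{5}$$

Let $v_e=\min_{a\in\mathcal A}V_e(a)$. Take a round $t$ of phase $e$ and an action $a$ minimizing $L_t$. Then $\hat\lambda_{t-1}(a)\le3\Delta<(1-\theta)\Lambda_0$. By (2), its expert is active in round $t$. So (5) gives
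$$G_t=c_t(a)\ge v_e\qquad(t_{e-1}<t\le t_e). \tag{6}$$

We next show that if $v_e\ge-R$, then every action satisfies
$$c_{u_e}(a)-c_{t_e}(a)\le\lambda_{t_e}(a)/m. \tag{7}$$
This is trivial when $u_e=t_e$. Otherwise the expert is paused in round $t_e$, so $y:=\mu_{t_e-1}(a)>\Lambda_{t_e-1}$. By (2),
$$\lambda_{t_e}(a)\ge(1-\theta)y-3\Delta\ge y/2.$$
By (6), $c_{t_e}(a)\ge\lambda_{t_e}(a)-R$. By (3), $c_{u_e}(a)\le(1+\theta)y+2\Delta$. The left side of (7) is therefore at most
$$2\theta y+5\Delta+R\le3\theta y\le\frac y{2m},$$
which proves (7).

Now rewrite (4) as
$$V_{e+1}(a)=\omega_eV_e(a)+(1-\omega_e)G_{t_e}+\Big[(1-\omega_e)\lambda_{t_e}(a)-\omega_e\big(c_{u_e}(a)-c_{t_e}(a)\big)\Big].$$
The bracket is nonnegative by (7), because $\omega_e/m\le1-\omega_e$. With (6), this gives
$$v_{e+1}\ge\omega_ev_e+(1-\omega_e)G_{t_e}\ge v_e.$$
By induction, every $v_e$ and every $G_t$ is at least $-R$, and (7) holds in all phases. Moreover, $v_{e+1}+R\ge(G_{t_e}+R)/(2m)$.

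Put $G^*=\max\{0,\max_eG_{t_e}\}$. Since the $v_e$ are nondecreasing, (6) yields
$$G_T\ge-R+\frac{G^*}{2m}. \tag{8}$$
If the maximum is attained at $T$ itself, (8) is immediate.

**Step 3. A closed bet produces a lead.**

Let $Y=y_{k^*}$ if the bet closes by time $T$, and $Y=0$ otherwise. We claim that
$$G^*\ge\sigma Y/4. \tag{9}$$
Suppose the bet opens on action $a$ at time $s$ and closes at time $t\ge s$. Write $k=k^*$ and $d=d^*$.

Since $\hat\lambda_s(a)<\mu_s(a)$, the peak did not change in round $s$. Minimality of $s$ then gives $\hat\lambda_{s-1}(a)>y_{k-d}$. Also $\hat\lambda_t(a)\le y_{k-d-1}$. Using $(d+1)\sigma\le\theta$,
$$\lambda_s(a)-\lambda_t(a)\ge y_{k-d}-y_{k-d-1}-5\Delta\ge\sigma Y/2-5\Delta>0. \tag{10}$$
In particular, $s<t$.

Let $s=t_e$, so that $\omega_e=\sigma/32$. By (7), $c_{u_e}(a)\le G_s+2\lambda_s(a)$. Substituting in (4),
$$V_{e+1}(a)\ge(1-2\omega_e)\lambda_s(a)+(1-\omega_e)G_s+\omega_eV_e(a)\ge\Big(1-\frac\sigma{16}\Big)\lambda_s(a)-R.$$

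As $d\ge D$, action $a$ has completed a $(k,D)$-comeback by time $s$. Thus $\Lambda_s\ge y_{k+1}>\mu_t(a)$, and its expert is active throughout $(s,t]$. By (4) and (5), the floor of $a$ cannot decrease across a phase in which its expert is always active. Therefore $c_t(a)\ge V_{e+1}(a)$.

Finally, $\lambda_s(a)\le Y+2\Delta\le2Y$. Together with (10), this gives
$$G_t=c_t(a)-\lambda_t(a)\ge\frac{\sigma Y}2-5\Delta-\frac{\sigma Y}8-R\ge\frac{\sigma Y}4.$$
Since $t$ ends a phase, (9) follows.

**Step 4. The cost of training.**

Let $u$ be the last round in which expert $j$ is active, and choose $a\in\mathcal A_j$ with $\mu_{u-1}(a)\le\Lambda_{u-1}$. By Step 2 and (3), for all $t\le u$,
$$-R\le c_t(a)\le(1+\theta)\Lambda_T+3\Delta.$$
This interval has length at most $2\Lambda_T$. Applying (G2) and telescoping within each phase,
$$\sum_tq_j^t(h_j^t-f^t)\le\frac{\alpha R}2+\sum_tq_j^t\big(c_t(a)-c_{t-1}(a)\big)\le\frac{\alpha R}2+2m\bar q\Lambda_T.$$
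Put $\nu=2Nm\bar q$. Since $N\alpha\le\sigma^6$ and $m\ge4$, we have $\nu\le192m\sigma^5\le\sigma^4$. Summing over experts,
$$\sum_{j,t}q_j^t(h_j^t-f^t)\le R+\nu\Lambda_T. \tag{11}$$

Write $w_i=W_T(im)$. If the tolerance ever increases, let $t$ be the last such time. Then $t$ ends a phase, and either $W_t(D)>\Lambda_T/2$ or $\hat G_t>\theta\Lambda_T/2$. In the latter case, $G^*\ge\hat G_t-2\Delta\ge\theta\Lambda_T/4$. In every case,
$$\Lambda_T\le\Lambda_0+2w_J+32mG^*. \tag{12}$$

**Step 5. Putting the bounds together.**

The forecaster's conditional expected loss in round $t$ is
$$f^t+\sum_j\big(\gamma/N+q_j^t\big)(h_j^t-f^t).$$
Let $\Xi$ be the sum of these quantities minus $\min_aL_T(a)$. Then $\mathrm{Reg}(T)=\mathbb E\,\Xi$ and $\Xi\le T$. Under (G1)–(G3), combine (8), (9), (11) and (12), using $32m\nu\le1/(4m)$:
$$\Xi\le\gamma T+R+\nu\Lambda_T-G_T\le\gamma T+2R+\nu\Lambda_0+2\nu w_J-\frac{\sigma Y}{16m}. \tag{13}$$
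Always $Y\le T$, so the last expression is at least $-T$. The failure event therefore adds at most $2$ when we take expectations in (13).

It remains to show that the last two terms cancel in expectation. Each round is an inspection of $j$ with probability $\gamma/N$ regardless of the past. So the process $(\hat L_t)_t$ is independent of $(J,k^*,d^*,\iota)$. Condition on this process, which fixes all comeback times and all $w_i$.

Let $B_{k,d}$ be the set of actions completing a $(k,d)$-comeback by time $T$. These sets satisfy $B_{k,d+1}\subseteq B_{k,d}$. Suppose $J=i$ and $w_{i+1}=y_{k+1}>0$. Then $B_{k,D+m}\ne\emptyset$, and $k<m/\sigma$ because $y_k\le T$. Since $|B_{k,D}|\le K\le2^m$, some $d\in\{D,\dots,D+m-1\}$ satisfies
$$|B_{k,d+1}|\ge|B_{k,d}|/2.$$

The algorithm draws this pair $(k,d)$ with probability $\sigma/m^2$. Each rank up to $|B_{k,d}|$ has probability at least $1/(m|B_{k,d}|)$, and at least half of these ranks give a bet that closes. Hence $Y=y_k\ge w_{i+1}/2$ with probability at least $\sigma/(2m^3)=8\sigma^2$. We obtain
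$$\mathbb E[Y\mid\hat L,\ J=i]\ge4\sigma^2w_{i+1},$$
which also holds when $w_{i+1}=0$.

Let $\pi_i=\Pr(J=i)$. Since $\pi_{i+1}=2\pi_i$ and $4\nu\le\sigma^3/(4m)$, the gain at index $i$ covers the cost at index $i+1$:
$$\mathbb E\Big[2\nu w_J-\frac{\sigma Y}{16m}\,\Big|\,\hat L\Big]\le\sum_{i=1}^m\pi_i\Big(2\nu w_i-\frac{\sigma^3}{4m}w_{i+1}\Big)\le2\nu\pi_1w_1\le1.$$
The last inequality uses $\pi_1\le2^{1-m}$ and $w_1\le2T$. Altogether,
$$\mathrm{Reg}(T)\le\gamma T+2R+\nu\Lambda_0+3=\gamma T+\tilde O\big(CT(\alpha T)^{\beta-1}+N\alpha\Delta\big). \tag{14}$$

**Step 6. Choosing $\alpha$ and $\gamma$.**

Let $U=T/N$. For the reading forecaster, take
$$\alpha T=\sigma^6U^{(1-r)/(1-\beta)},\qquad\gamma=\tfrac14U^{r-1}.$$
The definition of $r$ gives $(1-r)/(1-\beta)\le\min\{1,3r/2\}$.

If $\alpha T<1$, then $T\le\sigma^{-6}NU^r$, and every forecaster meets the claimed bound. Otherwise $U^{3r/2}\ge\sigma^{-6}$, and our assumptions on $\alpha$ and $\gamma$ hold. Then $\Delta=\tilde O(NU^{1-r/2})$ and $N\alpha\le U^{3r/2-1}$. Each term of (14) is therefore $\tilde O(CNU^r)=\tilde O(CN^{1-r}T^r)$.

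For the omniscient forecaster, take $\alpha=\sigma^6/N$. The case $\alpha T<1$ is again trivial. Otherwise (14), with $\gamma=0$ and $\Delta=\tilde O(\sqrt T)$, gives $\tilde O(CN^{1-\beta}T^\beta)$. ∎

## Appendix D. Proof of Corollary 4

Run PauseExp with $\beta=1/2$, $C=\tilde O(1)$, $\alpha=T^{-1/4}$ and $\gamma=T^{-3/8}$. These values are admissible for large $T$. We make two changes.

First, block all deliveries to an expert beyond a sufficiently large constant multiple of $\bar qT$. As in Step 1, this cap is not reached with high probability. It ensures that always $x_j^t(a)\ge\xi$ for a known $\xi=\tilde\Theta(T^{-3/8})$.

Second, when an inspection of $j$ produces action $a$, record its loss with probability $\xi/x_j^t(a)$. Let $\hat L_t(a)$ be the total recorded loss times $N/(\gamma\xi)$, capped at $T$. Each round records at most one action, and records a given action with probability $\gamma\xi/N$ regardless of the past. So $\hat L$ remains independent of the initial random choices, and (G1) holds with
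$$\Delta=c_0m\sqrt{NT/(\gamma\xi)}=\tilde O(T^{7/8}).$$

Training rounds are chosen before the expert draws its action, so its delivered sequence is that of an adaptive adversary. Its realized regret $\sum_{s\le t}Z_j^s(\ell^s(a^s)-\ell^s(a))$ is thus at most $\tilde O(\sqrt{\bar qT})$ with high probability. Until the cap is reached, the summands have conditional means $q_j^s(h_j^s-\ell^s(a))$, so Freedman's inequality gives (G2). The proof of (G3) is unchanged.

Steps 2–5 use no other property of the experts or of the estimates. Hence (14) applies, and each of its three terms is $\tilde O(T^{5/8})$. ∎
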